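# Individual Influence in Networks without Global Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the heterogeneous endogenous effects model of Peng (2019), each of $n$ people influences her followers at her own rate. Existing methods for estimating these rates from one cross-section require few leaders and a rank condition on their neighborhoods. This paper replaces both requirements by local conditions. It assumes a stable equilibrium, i.i.d. sub-Gaussian shocks with a Gaussian component, and a random binary instrument.

First, suppose that $m$ followers and $m$ non-followers of a person share an intercept and have bounded, disjoint circles of other contacts. If the instrument satisfies single crossing, her influence has an asymptotically normal estimator with error $m^{-1/2}$ up to logarithms. Everyone may be influential, and the rest of the network is arbitrary. Second, on networks with pairwise overlap $\kappa$ and comparable follower counts, a linear program satisfies a LASSO-type oracle inequality for every stable influence vector, even when the leaders' neighborhoods are linearly dependent. Third, if each person follows $n^{o(1)}$ leaders on such a network, an exhaustive search estimates every realized influence (rate times outcome) within $n^{o(1)}\sqrt\kappa$. Finally, small overlap alone does not make a given person's influence estimable.

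**key words:** key players, peer effects, spatial autoregression, incidental parameters, high-dimensional inference

## 1 Introduction

An organization that seeds a program in a network wants to know whose behavior others will follow. It usually has one survey of links and one round of outcomes. The standard spatial autoregression (SAR) cannot tell whether a central person is influential, because it gives everyone the same coefficient.

Peng (2019) gives each person her own coefficient and observes that her followers act as repeated measurements of it. The model has $n$ influence parameters and $n$ observations. To estimate it, Peng assumes that only $o(\sqrt n/\log n)$ people are influential and imposes rank, compatibility or irrepresentable conditions. An extension allows many local leaders, but they must share one coefficient. This leaves open whether an individual's influence can be learned when heterogeneous influence is widespread.

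The difficulty is that a person's followers also follow other people. Their outcomes may be high because of her, or because their other contacts are influential. Averaging does not remove the second explanation, since outcomes need not have mean zero and influence may be related to network position.

I remove it with weights that cancel other people's influence without estimating it. The weights oscillate rapidly in the outcome, so the cancellation survives unknown feedback through the network. This gives three results, under Assumptions 1 and 2 below.

*One individual.* Theorem 1 gives uniformly valid confidence intervals for a well-connected person when all $n$ coefficients may be nonzero. It needs many followers and non-followers with a common intercept and small, disjoint circles of contacts, and a single-crossing instrument. When such people are as numerous as her followers, up to a constant factor, the rate is optimal up to logarithms.

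*The whole network.* Theorem 2 allows followers to have many contacts. It assumes small pairwise overlap of follower sets and a balance condition that holds when follower counts are comparable. A linear program then attains the usual oracle inequality up to logarithms. No compatibility condition is needed, and the regressors of the true leaders may be exactly collinear.

*All leaders at once.* Theorem 3 gives simultaneous confidence intervals and selects leaders without false positives. It assumes small overlap and bounds the number of leaders that each person follows, with no separate bound on their total number.

Theorem 4 gives lower bounds. In particular, without a restriction on the followers' other contacts, one strong leader can be confused with diffuse influence even when all overlaps are small.

These results do not formally contain Peng's. I need a random instrument and a Gaussian component in the shocks, whereas Peng allows fixed covariates and general sub-Gaussian errors.

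### 1.1 Literature Review

**SARs:** Kelejian and Prucha (1998) and Bramoullé et al. (2009) study a common coefficient. Aquaro et al. (2021) estimate unit-specific coefficients from long panels. Wu et al. (2022) make influence a parametric function of attributes. Masten (2018) identifies distributions of random coefficients from many groups. Li and Lunde (2026) allow heterogeneous coefficients in one network and conduct inference on mean outcomes. The closest work is Peng (2019) and Ma et al. (2025), who estimate individual coefficients from one cross-section under sparsity.

**LASSO:** The program in Theorem 2 adds moment conditions to a Dantzig selector (Candès and Tao, 2007), using contrasts like those of Zhang and Zhang (2014). Pairwise coherence $\kappa$ ordinarily permits about $1/\kappa$ nonzero coefficients (Lounici, 2008). More are permitted if the support is at least partly random (Candès and Plan, 2009; Kuppinger et al., 2010). Here the support is arbitrary. With a fixed design, null vectors limit every estimator (Raskutti et al., 2011). That limit does not apply here, because the null vectors depend on random outcomes and the coefficients do not. The proofs use Maurey's sampling argument (Pisier, 1981), counting by short descriptions in the spirit of Kleitman and Winston (1982), and an inequality of Chatterjee (2007).

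**Networks:** Ballester et al. (2006) characterize the key player when effects are known. My methods for estimating the effects borrow from outside that literature. Using observations at which heterogeneous slopes drop out resembles the use of stayers in Graham and Powell (2012). The first estimator is a smoothed maximum score estimator (Horowitz, 1992) with the Fourier integral kernel (Davis, 1975). Kolesár et al. (2015) also obtain identification from an orthogonality restriction on many nuisance coefficients.

Section 2 presents the model, Section 3 the assumptions, and Section 4 the estimators and theorems. Section 5 concludes. Proofs are in the appendix.

## 2 Models

### 2.1 Heterogeneous Endogenous Effects Model

Let $M$ be an $n\times n$ adjacency matrix with zero diagonal, directed or undirected, with columns $M_j$. Person $i$ follows the set $N_i=\{j:M_{ij}=1\}$. Person $j$ has followers $F_j=\{i:M_{ij}=1\}$, and $n_j=|F_j|$. Outcomes solve

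$$d_i=\sum_{j\in N_i}\eta_jd_j+b_i+V_i. \tag{1}$$

This is Peng's model, with $x_i\beta+\epsilon_i$ split into an unknown nonrandom part $b_i$ and a random part $V_i$. A *leader* is a person with $\eta_j\ne0$. Her *realized influence* is $u_j=\eta_jd_j$, so that $D=Mu+b+V$ for $D=(d_1,\dots,d_n)'$. The researcher observes $M$, $D$ and instruments $Z_1,\dots,Z_n$.

### 2.2 Motivating Examples

**A hub in a sparse network:** A teacher has many followers, each of whom has three other friends. Every friend has her own nonzero coefficient. Each new follower then adds three unknown parameters to the comparison of followers with non-followers. Theorem 1 addresses this case.

**Leaders on a grid:** People fill a $p\times p$ grid, and each follows one row leader and one column leader. Two leaders share at most one follower. Yet adding $c$ to $u_j$ for all row leaders, and subtracting it for all column leaders, leaves $Mu$ unchanged. Peng's rank condition fails, and two-stage least squares is undefined even if the leaders are known. Theorems 2 and 3 cover this case.

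## 3 Assumptions

### 3.1 Maintained Assumptions

**Assumption 1 (Stability).** $M$, $\eta$ and $b$ are nonrandom, $\|b\|_\infty\le\bar b$, and $\sum_{j\in N_i}|\eta_j|\le\rho<1$ for every $i$. By convention, $\eta_j=0$ if $n_j=0$.

Influence may depend on network position in any way.

**Assumption 2 (Shocks and Instrument).** The pairs $(Z_i,V_i)$ are i.i.d. with mean zero. Here $Z_i\in\{-1,1\}$, $V_i$ is sub-Gaussian, and $E[Z_iV_i]>0$. Moreover $V_i=V_i^0+\sigma_0\xi_i$, where $\sigma_0>0$ and $\xi_i$ is standard normal and independent of $(Z_i,V_i^0)$.

The leading case is a randomized treatment, with $V_i=\beta Z_i+\epsilon_i$, $\beta>0$, and $\epsilon_i$ containing some normal noise. One may also let $Z_i$ record whether a continuous i.i.d. covariate exceeds its known median.

The constants $\rho\in(0,1)$ and $\bar b$ and the unknown law of $(Z_i,V_i)$ are fixed. Limits are taken along arbitrary sequences of networks and parameters, so all results are uniform over them.

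### 3.2 Assumptions for One Individual

Fix $j$. Put $C_i=N_i\setminus\{j\}$ and $B_i=\{i\}\cup C_i$. Let $\zeta(v)=E[Z_i\mid V_i=v]$, which is smooth by Assumption 2.

**Assumption 3 (Comparison Groups).** There are known sets $I_1$ of $m$ followers of $j$ and $I_0$ of $m$ non-followers, with $j\notin I_0$, such that:

- the sets $B_i$, $i\in I_0\cup I_1$, are pairwise disjoint, and $|C_i|\le q$ for a fixed $q$;
- $b_i=\alpha$ on $I_0\cup I_1$, for an unknown $\alpha$;
- for some unknown $v_0$, $\zeta(v)$ has the sign of $v-v_0$, and $\zeta'(v_0)>0$.

The first condition can be read from the network. In an undirected network, suppose that $m'$ followers, $m'$ non-followers, and their contacts other than $j$ have bounded degree. A greedy choice then gives $m$ of order $m'$.

The last condition holds for a randomized treatment whenever the error density $f$ has $(\log f)''<0$. For normal errors with variance $\sigma^2$, $\zeta(v)=\tanh(\beta v/\sigma^2)$.

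### 3.3 Assumptions for the Whole Network

Define the polytope

$$\Theta=\Big\{\theta\in\mathbb R^n:\ \sum_{j\in N_i}|\theta_j|\le1\text{ for all }i,\quad\theta_j=0\text{ if }n_j=0\Big\}.$$

Let $J$ be the set of people to be assessed. For each $j\in J$, choose a nonrandom *contrast* $a_j\in\mathbb R^n$ with $a_j'M_j=1$ and $a_j'b=0$. The second equality holds if $a_j$ is orthogonal to known regressors that span $b$. Put $P_{jk}=a_j'M_k$ for $k\ne j$ and $P_{jj}=0$. Thus $P$ is a $|J|\times n$ matrix.

**Assumption 4 (Overlap).** There are known $\kappa\le1$ and $K\le\log n$ such that, for all $j\in J$ and $\theta\in\Theta$,

$$\|a_j\|_2^2\le\kappa,\qquad\sum_k|P_{jk}\theta_k|\le K,\qquad K\max_k|P_{jk}|\le\kappa.$$

**Assumption 4′ (Balance).** In addition, $\sum_{j\in J}|P_{jk}\theta_j|\le K$ for all $k$ and $\theta\in\Theta$.

For example, let $b$ be constant and $n_j\le n/2$. Let $a_j$ take the mean over followers of $j$ minus the mean over everyone else. Then

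$$P_{jk}=\frac{|F_j\cap F_k|-n_jn_k/n}{n_j(1-n_j/n)}$$

measures excess overlap. Since $\sum_k|P_{jk}\theta_k|\le\|a_j\|_1$, one can take $K=2$ in Assumption 4. Assumption 4′ holds with $K=4\max_kn_k/\min_{j\in J}n_j$.

In particular, suppose that all nonzero follower counts are of order $\bar n\le\sqrt n$, and any two people share at most $c\ge1$ followers. Then $\kappa=O(c/\bar n)$. This covers the grid. With $c=\log n$, it also covers Erdős–Rényi networks with mean degree between $\log^2n$ and $\sqrt n$, with probability tending to one.

## 4 Estimators and Asymptotics

### 4.1 Inference on One Individual

A contact whose outcome is zero exerts no influence, whatever her coefficient. Selecting people with such contacts is endogenous, because those people influence their contacts in turn. However, selection on outcomes does not change the law of $Z_i$ given $V_i$.

I therefore find, in each group, the outcome level at which the instrument has conditional mean zero. That level is $\alpha+v_0$ for non-followers and $\alpha+v_0+\eta_jd_j$ for followers.

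**Individual Estimator.** Let $L=\log m$ and $\Phi(x)=\sin(Lx)/(\pi x)$. For $t=0,1$, define

$$\omega_i(y)=\Phi(d_i-y)\prod_{k\in C_i}\Phi(d_k),\qquad Q_t(y)=\frac1m\sum_{i\in I_t}\omega_i(y)Z_i.$$

Let $\hat\mu_t$ minimize $\int_0^yQ_t$ over $|y|\le L$, and put

$$\hat\eta_j=\frac{\hat\mu_1-\hat\mu_0}{d_j},\qquad\hat s_j^2=\sum_{t=0,1}\frac{\sum_{i\in I_t}\omega_i(\hat\mu_t)^2}{\big(m\,d_j\,Q_t'(\hat\mu_t)\big)^2}.$$

**Theorem 1.** *Under Assumptions 1–3, as $m\to\infty$,*

$$\frac{\hat\eta_j-\eta_j}{\hat s_j}\Rightarrow N(0,1),\qquad\hat s_j=O_p\!\left(\frac{(\log m)^{(q+1)/2}}{\sqrt m}\right).$$

No other coefficient is estimated. The proof uses only the row-sum bound on the effects and the equality of $j$'s effect across $I_1$. The theorem therefore also holds when every other link has its own coefficient.

### 4.2 Estimation without a Rank Condition

On the grid, the shift that preserves the fit changes $\eta_j$ by $\pm c/d_j$. The shifted coefficients thus depend on the realized shocks, while the true ones do not. The following weights detect this dependence. Let $\ell=\log n$ and

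$$\psi_j=\ell\sin(\ell d_j)-Z_j\big(1-\cos(\ell d_j)\big),\qquad g_j=\frac{\psi_j}{d_j}=\int_0^\ell\big(\ell\cos(td_j)-Z_j\sin(td_j)\big)\,dt.$$

The appendix shows that $g_ju_j=\eta_j\psi_j$ has essentially zero mean, whereas $g_j$ has positive mean.

**Linear Programming Estimator.** Put $\tau=\ell^5\sqrt\kappa$. Let $\check\eta$ minimize $\sum_j|\theta_jd_j|$ over $\theta\in\Theta$ subject to

$$\big|a_j'\big(D-M\operatorname{diag}(D)\theta\big)\big|\le\tau\quad\text{for all }j\in J, \tag{2}$$

$$\Big|\sum_{j\in J}P_{jk}\psi_j\theta_j\Big|\le\tau\quad\text{for all }k. \tag{3}$$

**Theorem 2.** *Under Assumptions 1, 2, 4 and 4′, with probability tending to one as $n\to\infty$, the program is feasible and*

$$\sum_{j\in J}(\check\eta_j-\eta_j)^2d_j^2\le(\log n)^C\Big[\sum_{j\in J}\min\big(\kappa,\sqrt\kappa\,|\eta_j|\big)+\sqrt\kappa\sum_{j\notin J}|\eta_j|\Big],$$

*where $C$ is an absolute constant.*

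With $s$ leaders, all in $J$, the bound is $s\kappa$ up to logarithms, for every $s$. When $\kappa\asymp1/\bar n$, this is the error one would incur with known leaders who each have $\bar n$ followers of their own.

### 4.3 Uniform Accuracy and Selection

For an integer $r\ge0$, let $\mathcal T_r$ be the family of sets

$$\{j\in J:(Pz)_j>x\},\qquad z\in\mathbb Z^n,\quad\|z\|_1\le r,\quad x>0.$$

Call $\theta$ *locally $q_n$-sparse* if its support lies in $J$ and meets each $N_i$ in at most $q_n$ people, where $q_n\ge1$. If all leaders lie in $J$ and have $|\eta_j|\ge1/q_n$, stability implies this property.

**Uniform Estimator.** Let $\tilde\eta$ be any locally $q_n$-sparse $\theta\in\Theta$ that satisfies (2) and

$$\Big|\sum_{j\in T}\psi_j\theta_j\Big|\le\ell^5\sqrt{r|T|}\quad\text{for all }r\ge0,\ T\in\mathcal T_r. \tag{4}$$

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold, and let $\eta$ be locally $q_n$-sparse. Put*

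$$\Lambda=q_n\ell^8,\qquad k_n=\Big\lceil\sqrt{\log n/\log\Lambda}\Big\rceil,\qquad\delta_n=\Lambda^{5k_n}\sqrt\kappa.$$

*With probability tending to one as $n\to\infty$, $\tilde\eta$ exists and*

$$\max_j|\tilde\eta_j-\eta_j|\,|d_j|\le\delta_n.$$

*If $q_n=n^{o(1)}$, then $\delta_n=n^{o(1)}\sqrt\kappa$.*

For such $q_n$, the bound tends to zero whenever $\kappa\le n^{-\varepsilon}$ for a fixed $\varepsilon>0$. The intervals $\tilde\eta_j\pm\delta_n/|d_j|$ cover simultaneously.

On the same event, $\hat S=\{j:|\tilde\eta_jd_j|>\delta_n\}$ contains only leaders, and it contains every leader with $|u_j|>2\delta_n$. Each $d_j$ has a bounded density by Lemma 1. Hence the expected fraction of leaders missed tends to zero if the smallest nonzero $|\eta_j|$ is of larger order than $\delta_n$.

### 4.4 Lower Bounds

**Theorem 4.** *Let Assumption 2 hold.*

*(a) On any sequence of networks with $n_j\to\infty$ and bounded $b$, no estimator of $\eta_j$ has error $o_p(n_j^{-1/2})$ uniformly over stable $\eta$. This remains true if all other coefficients are known to be zero.*

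*(b) There are arbitrarily large networks with $b=\mathbf 1$ that satisfy Assumptions 4 and 4′, with $J=\{j:n_j>0\}$ and $\kappa\asymp n^{-1/4}$, and that contain a person $j\in J$ for whom*

$$\inf_{\hat\eta_j}\ \sup_{\eta\text{ stable}}\ \mathbb P\big(|\hat\eta_j-\eta_j|\ge\rho/30\big)\ge c>0.$$

*Here stable means satisfying Assumption 1, and $c$ does not depend on $n$.*

Thus the local restrictions in Theorems 1 and 3 cannot simply be deleted.

## 5 Conclusions

Global sparsity is not needed to measure individual influence from one cross-section. Given a random instrument and shocks with a Gaussian component, local features of the network can take its place. Linear independence of the leaders' neighborhoods is not needed either.

The results are asymptotic. The powers of $\log n$ are large and have not been optimized. The constants in Theorem 1 worsen quickly with $q$ and with the distance of typical outcomes from zero. I do not know whether the rate in Theorem 3 can be attained in polynomial time.

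## Appendix: Proofs

Positive constants $c,C$ depend only on $\rho$, $\bar b$, the law of $(Z_i,V_i)$ and, in Section A.2, on $q$. Let $p_V$ be the density of $V_i$. It is positive and continuous.

### A.1 The Reduced Form

Let $A=M\operatorname{diag}(\eta)$ and $R=(I-A)^{-1}$, so that $D=R(b+V)$. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum.

**Lemma 1.** *We have $\|R\|_\infty\le1/(1-\rho)$. Every principal submatrix $R_{SS}$ is invertible, with $\|I-R_{SS}^{-1}\|_\infty\le\rho$. In particular $1/2\le R_{jj}\le1/(1-\rho)$, and $d_j$ has a density bounded by $1/\sigma_0$.*

*Proof.* The first claim follows from the Neumann series. The Schur complement formula gives

$$I-R_{SS}^{-1}=A_{SS}+\sum_{t\ge0}A_{SS^c}(A_{S^cS^c})^tA_{S^cS}.$$

The entrywise absolute value $|A|/\rho$ is the transition matrix of a killed Markov chain. Each absolute row sum on the right is at most $\rho$ times the probability that this chain returns to $S$. Finally, given everything except $\xi_j$, the outcome $d_j$ is normal with standard deviation at least $\sigma_0/2$. ∎

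### A.2 Proof of Theorem 1

Put $\mu_t=\alpha+v_0+t\eta_jd_j$, which is $O_p(1)$. For $i\in I_t$, define a vector indexed by $B_i$:

$$U_i=\big(d_i-\mu_t,\ (d_k)_{k\in C_i}\big),\qquad\text{where}\quad d_i-\mu_t=V_i-v_0+\sum_{k\in C_i}\eta_kd_k. \tag{5}$$

The stacked vectors have the form $\Gamma V$ plus a constant vector with bounded entries, and $\|\Gamma\|_\infty\le C$. Write $E_B$ for integration over $(Z_k,V_k)_{k\in B}$ with all other variables fixed.

**Step 1: Conditional densities.** Let $B$ be one block $B_i$ or the union of two blocks, and let $U$ be the corresponding vector. Split $B$ into its members $I$ of the comparison groups and their contacts $S$.

The map $V_B\mapsto(V_I,D_S)$ is block triangular, with diagonal blocks the identity and $R_{SS}$. By (5), the map $(V_I,D_S)\mapsto U$ is triangular with unit diagonal and bounded entries. Lemma 1 therefore shows that $\Gamma_{BB}$ and its inverse are bounded.

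Let $\chi$ be a function of $Z_B$ with $|\chi|\le1$. The Gaussian components give $|E_B[\chi e^{\mathrm is'U}]|\le e^{-c|s|^2}$. Hence the signed measure $E_B[\chi;\,U\in dx]$ has a density $f^\chi$ that is bounded by $C$, together with its first two derivatives. Since $\Phi(x)=\frac1{2\pi}\int_{-L}^Le^{\mathrm isx}ds$, Fourier inversion gives

$$E_B\Big[\chi\prod_{k\in B}\Phi\big((U-x)_k\big)\Big]=f^\chi(x)+O(e^{-cL^2}). \tag{6}$$

This holds uniformly in $x$ and in the fixed variables. It also holds after differentiating once or twice in $x$.

For $B=B_i$, let $p_i(x)=f^1(x,0,\dots,0)$. By (5), $U_i=(x,0,\dots,0)$ implies $V_i=v_0+x$. Therefore

$$f^{Z_i}(x,0,\dots,0)=\zeta(v_0+x)\,p_i(x). \tag{7}$$

In the same way, for $B=B_i\cup B_l$ with $i\ne l$,

$$f^{Z_iZ_l}(0)=\zeta(v_0)^2f^1(0)=0. \tag{8}$$

Let $y_i$ be the value of $U_i$ when $V_{B_i}$ is set to zero. Then $E|y_i|\le C$, and for $B=B_i$,

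$$f^1(x)=|\det\Gamma_{BB}|^{-1}\prod_{k\in B}p_V\big((\Gamma_{BB}^{-1}(x-y_i))_k\big).$$

So $f^1\ge c(\lambda)>0$ on the unit ball whenever $|y_i|\le\lambda$. Markov's inequality gives the following fact.

$(*)$ For any nonrandom nonnegative weights on $I_t$, the indices with $|y_i|\le\lambda$ carry at least half the total weight with probability at least $1-C/\lambda$.

**Step 2: A variance bound.** Let $h_i=h_i(Z_i,U_i)$ be bounded by $H$ and $H$-Lipschitz in $U_i$. Put $\bar h_i=h_i-E_{B_i}h_i$. Then

$$E\Big(\sum_{i\in I_t}\bar h_i\Big)^2\le CH^2m. \tag{9}$$

To see this, take $l\ne i$. Let $\bar h_l^{(i)}$ be $\bar h_l$ recomputed with independent copies of the variables in $B_i$. Since $E[\bar h_i\bar h_l^{(i)}]=0$,

$$|E[\bar h_i\bar h_l]|\le2H\,E\big|\bar h_l-\bar h_l^{(i)}\big|\le CH^2\sum_{a\in B_l}\sum_{a'\in B_i}|\Gamma_{aa'}|.$$

The blocks are disjoint, so the sum over $i$ is at most $CH^2$. Summing over $l$ and adding the diagonal terms proves (9).

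**Step 3: Linearization.** Fix $t$ and put

$$\bar p=\frac1m\sum_{i\in I_t}p_i,\qquad Q^*(x)=\zeta(v_0+x)\bar p(x),\qquad e(x)=Q_t(\mu_t+x)-Q^*(x).$$

By (6), (7) and (9), each of $e(x)$, $e'(x)$ and $e''(x)$ has second moment at most $CL^{2q+8}/m$. Apply the inequality $\sup h^2\le C\int(h^2+h'^2)$ on $[-2L,2L]$ to $e$ and $e'$. This gives

$$\sup_{|x|\le2L}\big(|e(x)|+|e'(x)|\big)=o_p(1/L). \tag{10}$$

With probability tending to one, $|\mu_t|\le L/2$. The definition of $\hat\mu_t$ and (10) then imply $\int_0^{\hat\mu_t-\mu_t}Q^*\le o_p(1)$. The function $Q^*(x)$ has the sign of $x$. By $(*)$, $\inf_{|x|\le1}\bar p(x)$ is bounded away from zero in probability. Hence $\hat\mu_t-\mu_t=o_p(1)$, and $Q_t(\hat\mu_t)=0$ with probability tending to one.

Let $\gamma_t=\zeta'(v_0)\bar p(0)$. It is a function of $V$, and $1/\gamma_t=O_p(1)$. By (10) and the bounds on $\bar p$ and $\bar p'$, we have $Q_t'=\gamma_t+o_p(1)$ uniformly between $\mu_t$ and $\hat\mu_t$. Thus

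$$\hat\mu_t-\mu_t=-(1+o_p(1))\,Q_t(\mu_t)/\gamma_t. \tag{11}$$

**Step 4: The other coefficients are negligible.** Write

$$\omega_i=\omega_i(\mu_t),\qquad\zeta_i=\zeta(V_i),\qquad\Omega_t=\sum_{i\in I_t}\omega_i^2,\qquad\nu_t=\sum_{i\in I_t}(L/\pi)^{|B_i|}.$$

For large $m$, we have $m\le\nu_t\le mL^{q+1}$.

The function $(\pi/L)\Phi^2$ is a probability density that concentrates at zero. Hence $E_{B_i}\omega_i^2\le C(L/\pi)^{|B_i|}$. Also $E_{B_i}\omega_i^2\ge\frac12c(\lambda)(L/\pi)^{|B_i|}$ when $|y_i|\le\lambda$. By (9), $\Omega_t-\sum_iE_{B_i}\omega_i^2=o_p(m)$. Together with $(*)$, these facts show that both $\Omega_t/\nu_t$ and $\nu_t/\Omega_t$ are $O_p(1)$.

By (5), $|V_i-v_0|\le2|U_i|$. The function $\zeta$ is bounded and continuous and vanishes at $v_0$, and $U_i$ has a bounded density. Therefore $E[\omega_i^2\zeta_i^2]=o(L^{|B_i|})$ uniformly in $i$. For $i\ne l$, conditioning on $V$ and using (6) and (8) gives

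$$E[\omega_i\omega_l\zeta_i\zeta_l]=E[\omega_i\omega_lZ_iZ_l]=O(e^{-cL^2}).$$

Since $m^2e^{-cL^2}\to0$,

$$\sum_{i\in I_t}\omega_i\zeta_i=o_p\big(\sqrt{\Omega_t}\big),\qquad\sum_{i\in I_t}\omega_i^2\zeta_i^2=o_p(\Omega_t). \tag{12}$$

**Step 5: Normality.** Let

$$G_t=\Omega_t^{-1/2}\sum_{i\in I_t}\omega_i(Z_i-\zeta_i),\qquad s_t=\frac{\sqrt{\Omega_t}}{m\gamma_t}.$$

Given $V$, the summands of $G_0$ and $G_1$ are independent and centered. They are bounded by $2L^{q+1}/\sqrt{\Omega_t}=o_p(1)$. By (12), the conditional variance of each $G_t$ is $1-o_p(1)$.

Equations (11) and (12) give $\hat\mu_t-\mu_t=-s_t(G_t+o_p(1))$. The quantities $s_0$, $s_1$ and $d_j$ are functions of $V$, and $\mu_1-\mu_0=\eta_jd_j$. The Berry–Esseen theorem, applied conditionally on $V$, yields

$$\frac{|d_j|(\hat\eta_j-\eta_j)}{\sqrt{s_0^2+s_1^2}}\Rightarrow N(0,1).$$

Moreover $s_t=O_p(L^{(q+1)/2}m^{-1/2})$. It follows that

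$$\Big|\sum_{i\in I_t}\omega_i(\hat\mu_t)^2-\Omega_t\Big|\le CmL^{2q+3}|\hat\mu_t-\mu_t|=o_p(\Omega_t).$$

Also $Q_t'(\hat\mu_t)/\gamma_t\to1$ in probability. Hence $d_j^2\hat s_j^2/(s_0^2+s_1^2)\to1$ in probability. Finally, $1/d_j=O_p(1)$ by Lemma 1. ∎

### A.3 Two Lemmas for Theorems 2 and 3

From here on $n$ is large, so each fixed constant is at most $\ell$. Since $a_j'M_j=1$, we have $\kappa\ge1/n$.

**Lemma 2.** *Under Assumptions 1, 2 and 4, the following hold with probability tending to one: $\|D\|_\infty\le\ell^2/2$, the true $\eta$ satisfies (2) and (4), and*

$$\sum_{j\in T}g_j\ge\ell^{-3}|T|-\ell^{13}r\quad\text{for all }r\ge0,\ T\in\mathcal T_r. \tag{13}$$

*Under Assumption 4′, $\eta$ also satisfies (3) with probability tending to one.*

*Proof.* At $\theta=\eta$, the left side of (2) is $|a_j'V|$. A sub-Gaussian union bound proves (2).

Now condition on $\max_i|V_i|\le\ell$, an event whose probability tends to one. The pairs $(Z_i,V_i)$ remain independent, and each law changes by $O(e^{-c\ell^2})$ in total variation. Lemma 1 gives $\|D\|_\infty\le\ell^2/2$. Both $\psi_j$ and $g_j$ are bounded by $2\ell^2$ and are $\ell^3$-Lipschitz in $d_j$. Let $E_j$ integrate over $(Z_j,V_j)$.

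*Conditional means.* I claim that

$$|E_j\psi_j|\le n^{-2},\qquad E_jg_j\ge2\ell^{-3}. \tag{14}$$

Write $d_j=R_{jj}(y+V_j)$, where $y$ does not depend on $(Z_j,V_j)$ and $|y|\le C\ell$. Up to an error $O(e^{-c\ell^2})$, we may compute with the original law of $(Z_j,V_j)$. The Gaussian component and $EZ_j=0$ give $E_j\psi_j=O(e^{-c\ell^2})$.

Let $\phi(t)=E[Z_je^{\mathrm itV_j}]$. A change of variables and Fourier inversion give

$$R_{jj}E_jg_j=\pi\ell\,p_V(-y)+h(y)+O(e^{-c\ell^2}),\qquad h(y)=-\operatorname{Im}\int_0^\infty\phi(t)e^{\mathrm ity}dt.$$

The functions $\phi$, $\phi'$ and $\phi''$ are integrable and vanish at infinity. Also $\phi(0)=0$ and $\phi'(0)=\mathrm iE[Z_jV_j]$. Two integrations by parts and the Riemann–Lebesgue lemma show that

$$y^2h(y)\to E[Z_jV_j]>0\quad\text{as }|y|\to\infty.$$

On any bounded interval, $p_V$ is bounded below and $h$ is bounded. So for large $n$, $\pi\ell\,p_V(-y)+h(y)\ge c/(1+y^2)$ for all $y$. This proves (14).

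*Concentration.* I use the following case of Chatterjee (2007, Theorem 1.5). Let $(X,X')$ be exchangeable, let $F$ be bounded and antisymmetric, and put $W(X)=E[F(X,X')\mid X]$. If, almost surely,

$$\tfrac12E\big[\,|(W(X)-W(X'))F(X,X')|\ \big|\ X\big]\le\varsigma^2,$$

then $\mathbb P(|W|\ge t)\le2e^{-t^2/(2\varsigma^2)}$.

Let $f$ be $\psi$ or $g$, and fix $w\in\mathbb R^n$. Let $X$ collect all pairs $(Z_i,V_i)$. Obtain $X'$ by resampling a uniformly chosen pair $j$, and take $F=nw_j(f_j(X)-f_j(X'))$. Then $W=\sum_jw_j(f_j-E_jf_j)$. Resampling pair $j$ changes $W$ by at most

$$2\ell^3|w_j|+4\ell^4\sum_{l\ne j}|w_l||R_{lj}|.$$

Since $\sum_{j,l}|w_j||w_l||R_{lj}|\le\|w\|_1\|w\|_\infty/(1-\rho)$, we may take $\varsigma^2=\frac12\ell^8\|w\|_1\|w\|_\infty$. Therefore

$$\mathbb P\Big(|W|>\ell^4\sqrt{x\|w\|_1\|w\|_\infty}\Big)\le2e^{-x}. \tag{15}$$

*Union bounds.* The family $\mathcal T_0$ contains only the empty set. For $r\ge1$,

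$$|\mathcal T_r|\le(2n+1)^r(n+1)\le n^{3r}.$$

Apply (15) with $x=4r\ell$, first to $\psi$ with $w_j=\eta_j1\{j\in T\}$, and then to $g$ with $w_j=1\{j\in T\}$. The total failure probability is at most $4\sum_{r\ge1}n^{-r}$. With (14), this gives (4) and

$$\sum_{j\in T}g_j\ge2\ell^{-3}|T|-\ell^5\sqrt{r|T|}\ge\ell^{-3}|T|-\ell^{13}r.$$

For (3), take $w_j=P_{jk}\eta_j$ on $J$ and $x=2\ell$. Assumptions 4 and 4′ give $\|w\|_1\|w\|_\infty\le\kappa$. Now use (14) and a union bound over $k$. ∎

**Lemma 3.** *Let Assumption 4 hold, let $B,\delta>0$, and let $v/B\in\Theta$. There are $h>0$ and $z\in\mathbb Z^n$ such that*

$$\|Pv-hPz\|_\infty\le\delta,\qquad\|z\|_1\le\ell^2\kappa B\|v\|_1/\delta^2.$$

*Proof.* If $\delta\ge KB$, take $z=0$. Otherwise put $h=\delta^2/(8\ell\kappa B)$. Round the numbers $v_k/h$ independently and without bias to adjacent integers $z_k$. Then $E\|z\|_1=\|v\|_1/h$ and $\operatorname{Var}(hz_k)\le h|v_k|$.

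For each $j\in J$, the terms $P_{jk}(hz_k-v_k)$ are bounded by $\delta/(8\ell)$. Their total variance is at most $h\kappa B=\delta^2/(8\ell)$. By Bernstein's inequality and a union bound, the first conclusion fails with probability at most $2n^{-2}$. By Markov's inequality, $\|z\|_1\le2\|v\|_1/h$ with probability at least $1/2$. Some $z$ therefore satisfies both conclusions. ∎

Lemma 3 is deterministic, so it applies to vectors $v$ that depend on the data. The next two proofs take place on the event of Lemma 2, where $\eta$ is feasible.

### A.4 Proof of Theorem 2

Put $v_j=(\check\eta_j-\eta_j)d_j$. Then $v/\ell^2\in\Theta$. Constraints (2) and (3) give

$$\max_{j\in J}|v_j+(Pv)_j|\le2\tau,\qquad\max_k\Big|\sum_{j\in J}P_{jk}g_jv_j\Big|\le2\tau. \tag{16}$$

Consequently,

$$\sum_{j\in J}g_jv_j^2=\sum_{j\in J}g_jv_j\big(v_j+(Pv)_j\big)-\sum_kv_k\sum_{j\in J}P_{jk}g_jv_j\le\ell^3\tau\|v\|_1. \tag{17}$$

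The weights $g_j$ take both signs, so a lower bound on the left side requires (13). Let $\lambda_0=4\ell^6\tau$, and let $\lambda$ range over the numbers $2^i\lambda_0\le\ell^2$ with $i\ge0$. There are at most $\ell$ of them. Define

$$\varphi_\lambda(y)=\int_\lambda^{2\lambda}2x\,1\{|y|>x\}\,dx.$$

For $|y|\le\ell^2$,

$$0\le y^2-\sum_\lambda\varphi_\lambda(y)\le\lambda_0|y|. \tag{18}$$

Fix $\lambda$ and apply Lemma 3 with $B=\ell^2$ and $\delta=\ell^{-6}\lambda/2$. By (16), the vector $\bar v=-hPz$ satisfies

$$\|\bar v-v_J\|_\infty\le\ell^{-6}\lambda,\qquad r:=\|z\|_1\le4\ell^{16}\kappa\|v\|_1/\lambda^2.$$

For $x>0$, the sets $\{\bar v_j>x\}$ and $\{-\bar v_j>x\}$ belong to $\mathcal T_r$. Integrating (13) gives

$$\sum_{j\in J}(g_j-\ell^{-3})\varphi_\lambda(\bar v_j)\ge-6\lambda^2\ell^{13}r\ge-24\ell^{29}\kappa\|v\|_1.$$

To replace $\bar v$ by $v$, note that $|g_j-\ell^{-3}|\le3\ell^2$ and

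$$|\varphi_\lambda(\bar v_j)-\varphi_\lambda(v_j)|\le4\ell^{-6}\lambda^2\,1\{\lambda\le2|v_j|\},\qquad\sum_{\lambda\le2|v_j|}\lambda^2\le\tfrac{16}3v_j^2.$$

Summing over $\lambda$ and using (18),

$$\sum_{j\in J}(g_j-\ell^{-3})v_j^2\ge-64\ell^{-4}\|v_J\|_2^2-\big(24\ell^{30}\kappa+3\ell^2\lambda_0\big)\|v\|_1.$$

Together with (17) and $\kappa\le1$, this gives

$$\|v_J\|_2^2\le\epsilon_n\|v\|_1,\qquad\epsilon_n=\ell^{34}\sqrt\kappa. \tag{19}$$

Let $S=\{j\in J:|\eta_j|>\sqrt\kappa\}$. Minimality of $\check\eta$ gives $\|u+v\|_1\le\|u\|_1$. Hence

$$\|v\|_1\le2\|v_S\|_1+2\|u_{S^c}\|_1\le2\sqrt{|S|}\,\|v_J\|_2+2\|u_{S^c}\|_1.$$

Substituting in (19) yields $\|v_J\|_2^2\le4\epsilon_n^2|S|+4\epsilon_n\|u_{S^c}\|_1$. Since $|u_j|\le\ell^2|\eta_j|$, the theorem holds with $C=69$. ∎

### A.5 Proof of Theorem 3

The idea is that one large error forces many somewhat smaller errors. Repeating this step produces more errors than there are people.

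Put $v_j=(\tilde\eta_j-\eta_j)d_j$, $\Delta=\|v\|_\infty\le\ell^2$, and $\mathcal N(\lambda)=\#\{j:|v_j|>\lambda\}$. The support of $v$ lies in $J$ and meets each $N_i$ in at most $2q_n$ people. The first inequality in (16) still holds. I claim that

$$\mathcal N(\lambda)\le\frac{\Lambda^5\kappa\Delta^2}{\lambda^4}\,\mathcal N(\lambda/\Lambda)\qquad\text{for }\ell^7\tau\le\lambda\le\Delta. \tag{20}$$

Write $v=v^{(1)}+v^{(2)}$, where $v^{(1)}$ keeps the entries larger than $\lambda/\Lambda$ in absolute value. By Assumption 4,

$$\|Pv^{(2)}\|_\infty\le2q_nK\lambda/\Lambda\le2\ell^{-7}\lambda.$$

Apply Lemma 3 to $v^{(1)}$ with $B=2q_n\Delta$ and $\delta=\ell^{-7}\lambda$. The vector $\bar v=-hPz$ satisfies

$$\|\bar v-v_J\|_\infty\le5\ell^{-7}\lambda\le\ell^{-6}\lambda,\qquad r:=\|z\|_1\le\frac{2q_n\ell^{16}\kappa\Delta^2}{\lambda^2}\,\mathcal N(\lambda/\Lambda).$$

Let $T=\{j\in J:\bar v_j>\lambda/2\}$. This set belongs to $\mathcal T_r$ and contains every $j$ with $v_j>\lambda$. Apply (13) to $\{\bar v_j>\max(x,\lambda/2)\}$ and integrate over $0<x<2\ell^2$. This gives

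$$\sum_{j\in T}g_j\bar v_j\ge\tfrac12\ell^{-3}\lambda|T|-2\ell^{15}r.$$

Replacing $\bar v_j$ by $v_j$ costs at most $2\ell^{-4}\lambda|T|$. Both $\eta$ and $\tilde\eta$ satisfy (4), so

$$\tfrac14\ell^{-3}\lambda|T|-2\ell^{15}r\le\sum_{j\in T}g_jv_j\le2\ell^5\sqrt{r|T|}.$$

Since $\lambda\le\ell^2$, it follows that $|T|\le16\ell^{20}r/\lambda^2$. The same argument applies to $-v$. Adding the two bounds and using $64q_n\ell^{36}\le\Lambda^5$ proves (20).

Now suppose that $\Delta>\delta_n$, and put $\lambda_i=\Delta\Lambda^{-i}$. For $1\le i\le k_n$,

$$\lambda_i\ge\Lambda^4\sqrt\kappa\ge\ell^7\tau,\qquad\frac{\Lambda^5\kappa\Delta^2}{\lambda_i^4}<\Lambda^{5-6k_n}\le\Lambda^{-k_n}.$$

Applying (20) $k_n$ times gives

$$1\le\mathcal N(\lambda_1)<\Lambda^{-k_n^2}\,n\le1,$$

a contradiction. The last assertion follows from $k_n\log\Lambda\le\log\Lambda+\sqrt{\log n\log\Lambda}$. ∎

### A.6 Proof of Theorem 4

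Shifting $N(0,\sigma_0^2I)$ by a vector $x$ changes it by at most $\|x\|_2/\sigma_0$ in total variation. Let $e_j$ denote a coordinate vector.

**(a)** Compare $\eta=0$ with $\eta=te_j$. In both cases $d_j=b_j+V_j$, and the only difference is a shift of $td_j$ in the outcomes of $F_j$. Condition on all variables except $(\xi_i)_{i\in F_j}$. The total variation distance is then at most $|t|\sqrt{n_j}\,E|d_j|/\sigma_0$. This is below $1/2$ for $t=c\,n_j^{-1/2}$ with $c$ small, which proves the claim.

**(b)** Let $p\ge5$ be prime. The people are the $p^2$ points of $\mathbb F_p^2$ and the $p^4$ polynomials of degree at most three over $\mathbb F_p$. A point $(x,y)$ follows the polynomial $f$ if $f(x)=y$. Polynomials follow nobody.

Let $a_f$ take the mean over $F_f$ minus the mean over all polynomials. Then $P_{fg}=|F_f\cap F_g|/p\le3/p$ for $f\ne g$, and this expression is symmetric. Assumptions 4 and 4′ hold with $K=1$ and $\kappa=3/p$.

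Take $j$ to be the zero polynomial, written $0$. Let $z_f$ be the number of roots of $f$, and put

$$\bar\eta_f=(z_f-1+1/p)/p^3.$$

Exactly $p^3$ polynomials pass through a given point, and $p^2$ pass through two points with different first coordinates. Hence

$$\sum_{f:\,f(x)=y}z_f=p^3\,1\{y=0\}+(p-1)p^2.$$

It follows that $M\bar\eta=M_0$ and $\sum_{f\in N_i}|\bar\eta_f|\le3$ for every $i$. Also $0<\bar\eta_0\le p^{-2}$ and $\sum_f\bar\eta_f^2\le10/p^2$.

Draw $t$ uniformly from $[\rho/12,\rho/3]$, independently of $(Z,V)$. Compare the priors $\eta=te_0$ and $\eta=t\bar\eta$. Both are supported on stable vectors. Under both, $d_f=1+V_f$ for every polynomial $f$.

Under the first prior, outcomes are shifted by $td_0M_0$. Under the second, they are shifted by $tM_0+t\sum_f\bar\eta_fV_fM_f$. We have

$$E\Big\|\sum_f\bar\eta_fV_fM_f\Big\|_2^2=p\,E[V_1^2]\sum_f\bar\eta_f^2=O(1/p).$$

Dropping this last term therefore changes the law of the data by $O(p^{-1/2})$ in total variation.

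After it is dropped, the two priors differ only in the scalar multiplying $M_0$, which is $td_0$ or $t$. Given $(Z,V)$ with $d_0\in[1,2]$, both scalars have density at least $2/\rho$ on $[\rho/6,\rho/3]$. So the two error probabilities of any test sum to at least

$$\tfrac13\,\mathbb P(0\le V_1\le1)-O(p^{-1/2}).$$

Finally, $\eta_0\ge\rho/12$ under the first prior and $\eta_0\le p^{-2}$ under the second. Applying the bound to the test $1\{\hat\eta_0>\rho/24\}$ proves the claim for large $p$. ∎
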